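\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Entrywise stable QR factorization of every tall-skinny matrix\\ with the operation count of CholeskyQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CholeskyQR with LU preconditioning has been observed to work on some matrices whose condition numbers far exceed the reciprocal of the unit roundoff. It can also break down there, and a small residual no longer implies that the factors are correct. We give a CholeskyQR-type algorithm that needs no assumption on conditioning, scaling or growth. For every full-rank $X\in\R^{m\times n}$, with probability at least $1-\delta$, each entry of the computed $Q$ and $R$ agrees to relative error $\epsilon$ with the exact QR factorization of one matrix $A$ satisfying $|A-X|\le\epsilon|X|$ entry by entry. This is stronger than the column-wise and row-wise stability of Householder QR. The algorithm makes three passes over $X$ and uses $2mn^2+\bigO(mn+n^4)$ operations with $\bigO(\log(m/(\epsilon\delta)))$ bits of precision, under worst-case rounding errors. We also show that the same accuracy can be reached deterministically in time polynomial in the length of the floating-point input.
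\end{abstract}

\noindent\textbf{Keywords:} QR factorization, CholeskyQR, componentwise error analysis, high relative accuracy

\section{Introduction}

\subsection{Developments of CholeskyQR-type algorithms}
Let $X\in\R^{m\times n}$ with $m\ge n$. CholeskyQR forms $X^\top X$, takes its Cholesky factor $R$ and sets $Q=XR^{-1}$. This costs $2mn^2+\bigO(mn+n^3)$ operations, nearly all of them in two matrix-matrix kernels. Its weakness is its dependence on the condition number. In terms of the unit roundoff $\uu$, and up to dimensional factors, CholeskyQR2 is proved stable for $\kappa_2(X)\lesssim\uu^{-1/2}$ \cite{YNYF}. A shift \cite{Shifted}, an LU factorization \cite{TOO} or a random sketch \cite{Balabanov,HSBY,GI,RCLUPP} extends the range towards $\uu^{-1}$. Recent work treats mixed precision \cite{GCI,LiuFasi} and numerically full-rank operators \cite{BMM}. A rank-revealing variant \cite{Balabanov} needs no condition on $X$, but it discards the numerically dependent directions.

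\subsection{From RCLUPPr to entrywise stability}
Guan, Zou, Wei, Chen, You and Fan \cite{RCLUPPr} analyze RCLUPPr, which factors $PX=LU$ with partial pivoting before it sketches. Their theorem requires $\kappa_2(\hat L)\kappa_2(\hat U)\lesssim(n^2\uu)^{-1}$. Their experiments go much further. On arrowhead matrices, RCLUPPr succeeds in every trial at $\kappa_2(X)\approx10^{22}$, and in about three trials out of four between $10^{27}$ and $10^{37}$. Such inputs are meaningful, because their entries determine their QR factors to full accuracy. This suggests a question. Can a CholeskyQR-type algorithm deliver, for every matrix, all the accuracy that the entries determine?

Orthogonality and residual do not measure this accuracy. For $0<s\ll\uu$, consider
\[
X=\begin{pmatrix}2&1&1\\1&s&0\\1&0&s\\0&0&s\end{pmatrix},\qquad
X'=\begin{pmatrix}2&1&1\\1&0&0\\1&0&0\\0&0&s\end{pmatrix}.
\]
Subtracting a multiple of the second column from the third shows that every $A$ with $|A-X|\le\epsilon|X|$ has $Q_{:,3}=(0,-1,1,1)^\top/\sqrt3+\bigO(\epsilon+s)$. For $X'$ this column is $(0,0,0,1)^\top$. Yet $X-X'$ is negligible relative to every row and every column of $X$, and partial pivoting with rounding to nearest returns the same LU factors for both matrices. We therefore ask for the following property.

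\begin{definition}[Entrywise stability]
A computed pair $(\hat Q,\hat R)$ is \emph{entrywise $\epsilon$-stable} for $X$ if there is a full-rank matrix $A$ with exact thin QR factorization $A=QR$ such that
\begin{equation}\label{eq:goal}
|A-X|\le\epsilon|X|,\qquad|\hat Q-Q|\le\epsilon|Q|,\qquad|\hat R-R|\le\epsilon|R|.
\end{equation}
\end{definition}

These are the bounds that one would get by rounding the input, computing exactly and rounding the output. Householder QR has a column-wise backward error bound \cite{Higham}. With row and column pivoting it also has a row-wise bound, which contains a growth factor \cite{PowellReid,CoxHigham}. Neither bound separates $X$ from $X'$. Algorithms with high relative accuracy are known for structured classes. In the survey \cite[Table~1]{DDHK}, accurate QR algorithms are listed only for totally nonnegative matrices and a related sign-regular class. We know of no earlier polynomial-time algorithm proved to achieve \eqref{eq:goal} for all floating-point matrices.

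\subsection{Innovative points}
We achieve \eqref{eq:goal} with entrywise CholeskyQR (ECholeskyQR), shown in Algorithm~\ref{alg:main}. Its parameter $K$ is fixed in Assumption~\ref{ass}. The algorithm builds $Z=R^{-1}$ column by column and keeps a set $S$ of high-leverage rows out of the Gram matrix. If $S$ stays empty, it is mathematically CholeskyQR applied to $A$. The analysis rests on three facts.
\begin{enumerate}
\item A random relative perturbation of $X$ makes all the augmented least squares systems behind its QR factorization entrywise well conditioned, even against nonsymmetric errors.
\item All but $3n$ rows can then enter a rounded Gram matrix without harm to any entry of the factors. The exceptions lie among $2n^2$ rows that can be selected in advance.
\item The columns of $Z$ already computed give a diagonal scaling that makes the next system well conditioned in norm. Algorithm~\ref{alg:refine} solves any such system of order $N$ with a small entrywise backward error in $\bigO(N)$ refinement steps, however widely the components of the solution vary.
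\end{enumerate}

Several ingredients have precedents. Cheung and Cucker \cite{CC} bound componentwise condition numbers of matrices with independent random entries by exposing one entry at a time. We start from that argument. It does not suffice here, since our systems contain each random entry twice and have a block that is not perturbed. Normwise random perturbations are used to stabilize least squares solvers in \cite{MNTW}. Reduced augmented systems are a standard way to treat exceptional rows \cite{ScottTuma}. Skeel \cite{Skeel} proved that iterative refinement gives a small componentwise backward error when the system is not too badly conditioned or scaled; see \cite{ADD} for the difficulty caused by zero components. Recovering a solution from its large components downwards is the idea of the threshold decay method of Ghadiri and Yang \cite{GY}, which applies to diagonally dominant matrices with nonpositive off-diagonal entries.

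\begin{algorithm}[t]
\caption{$[Q,R]=\mbox{ECholeskyQR}(X)$ for $X\in\R^{m\times n}$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $A=(x_{ij}t_{ij})$, with independent $t_{ij}$ uniform on $[1-\epsilon,1+\epsilon]$ \label{l:pert}
\STATE select the $\min(2n,m)$ entries of largest modulus in each column of $A$, and let $C$ be the set of their row indices \label{l:sel}
\STATE $G_0=A_{C^c,:}^\top A_{C^c,:}$, \quad $S=\emptyset$ \label{l:gram}
\FOR{$k=1,\dots,n$, with $J=\{1,\dots,k-1\}$,}
\STATE $G=G_0+A_{C\setminus S,:}^\top A_{C\setminus S,:}$ \label{l:G}
\STATE $B=\begin{pmatrix}I&A_{S,J}\\A_{S,J}^\top&-G_{J,J}\end{pmatrix}$, \quad $g=\begin{pmatrix}A_{S,k}\\-G_{J,k}\end{pmatrix}$
\STATE $c_j=\norm{Z_{j,J}}_2$ for $j\in J$, \quad $d_i=(1+\sum_{j\in J}|a_{ij}|c_j)^{-1}$ for $i\in S$, \quad $D=\diag(d_S,c)$ \label{l:scale}
\STATE $(r_S;y)=D\cdot\mbox{TRefine}(K^{-5}DBD,\;K^{-5}Dg,\;K^{-18})$ \quad (empty for $k=1$) \label{l:solve}
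\STATE $w=(-y;1;0)\in\R^n$, \quad $\rho=(r_S^\top r_S+w^\top Gw)^{1/2}$, \quad $Z_{:,k}=w/\rho$
\STATE $Q_{S,k}=r_S/\rho$, \quad $Q_{C\setminus S,k}=A_{C\setminus S,:}Z_{:,k}$
\STATE $R_{kk}=\rho$, \quad $R_{kl}=Q_{S,k}^\top A_{S,l}+Z_{:,k}^\top G_{:,l}$ for $l>k$
\STATE add to $S$ every $i\in C$ with $\norm{Q_{i,1:k}}_2^2>1/2$ \label{l:S}
\ENDFOR
\STATE $Q_{C^c,:}=A_{C^c,:}Z$ \label{l:mult}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$x=\mbox{TRefine}(B,g,\tau)$ for $B\in\R^{N\times N}$, with $\psi(x)=|g|+|B||x|$ and $\max\emptyset=0$}
\label{alg:refine}
\begin{algorithmic}[1]
\STATE factor $B$ by Householder QR; \quad $x=0$, \quad $\Gamma=\{1,\dots,N\}$, \quad $\ell=\norm{g}_\infty$
\WHILE{$\ell>0$}
\STATE remove from $\Gamma$ every $i$ with $\psi_i(x)\ge\ell/\tau$ \label{r:close}
\STATE $f_i=(g-Bx)_i$ for $i\in\Gamma$, \quad $f_i=0$ for $i\notin\Gamma$
\STATE solve $Bs=f$ and set $x=x+s$ \label{r:corr}
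\IF{$\tau^2\ell<|x_j|\le\tau\ell$ for some $j$}
\STATE $\ell=\tau^3\ell$ \quad (type I)
\ELSE
\STATE set to zero every $x_j$ with $|x_j|\le\tau^2\ell$
\STATE $\ell=2\min(\tau^2\ell,\;\max_{i\in\Gamma}\psi_i(x))$ \quad (type II)
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Outline and notation}
Section~\ref{sec:lemmas} collects standard tools. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:disc} discusses their scope and limits, and Section~\ref{sec:concl} concludes.

Absolute values and inequalities between matrices are entrywise. We write $A_{S,J}$ for a submatrix, $C^c$ for $\{1,\dots,m\}\setminus C$ and $(x;y)$ for stacked vectors. The bracket $[\,\cdot\,]$ of a statement is $1$ if it is true and $0$ otherwise. All $R$-factors have positive diagonal, and hats mark computed quantities.

\section{Some lemmas}\label{sec:lemmas}

\subsection{Rounding error analysis}
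We use the standard model without overflow or underflow. Each arithmetic operation and square root has relative error at most the unit roundoff. Comparisons, sign changes and multiplications by powers of two are exact. The errors are otherwise arbitrary, and may depend on the random numbers.

\begin{lemma}[{\cite[Section~3.1]{Higham}}]\label{lem:sum}
If each term in a sum of products undergoes at most $j$ roundings and $j\uu\le1/2$, then the error is at most $2j\uu$ times the sum of the moduli of the terms.
\end{lemma}

\begin{lemma}[{\cite[Theorem~19.5]{Higham}, in the $\infty$-norm}]\label{lem:house}
There is an absolute constant $c_0\ge1$ with the following property. Let $B\in\R^{N\times N}$ and $\beta=c_0N^3\uu$, with $\beta\kappa_\infty(B)<1$. The solution of $Bs=f$ computed by Householder QR satisfies $(B+\Delta B)\hat s=f+\Delta f$, where $\norm{\Delta B}_\infty\le\beta\norm{B}_\infty$ and $\norm{\Delta f}_\infty\le\beta\norm{f}_\infty$.
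\end{lemma}

\begin{lemma}[{Oettli and Prager; \cite[Theorem~7.3]{Higham}}]\label{lem:OP}
If $|g-Bx|\le\omega(|g|+|B||x|)$, then $(B+\Delta B)x=g+\Delta g$ for some $|\Delta B|\le\omega|B|$ and $|\Delta g|\le\omega|g|$.
\end{lemma}

\subsection{Random perturbations and augmented matrices}

\begin{lemma}\label{lem:root}
Let $\varphi$ be a real polynomial of degree at most $2$, and let $t$ be uniform on $[1-\epsilon,1+\epsilon]$ with $\epsilon\le1$. For $\lambda>0$, the probability that $|t\varphi'(t)|>\lambda|\varphi(t)|$ is at most $8/(\lambda\epsilon)$.
\end{lemma}
\begin{proof}
The event is empty if $\varphi$ is constant. Otherwise $\varphi'/\varphi=\sum_z1/(t-z)$, summed over the roots, so the event forces $|t-z|<4/\lambda$ for one of at most two roots.
\end{proof}

Let $A=QR$ have full rank and columns $a_1,\dots,a_n$, and let $Z=R^{-1}$. For $0\le k\le n$, let $A_k$ and $Q_k$ consist of the first $k$ columns, and let $Z_k$ be the leading block of order $k$. Direct multiplication gives
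\begin{equation}\label{eq:F}
H_k:=\begin{pmatrix}I_m&A_k\\A_k^\top&0\end{pmatrix},\qquad
F_k:=H_k^{-1}=\begin{pmatrix}I_m-Q_kQ_k^\top&Q_kZ_k^\top\\Z_kQ_k^\top&-Z_kZ_k^\top\end{pmatrix}.
\end{equation}
Write $h_l=(a_l;0)$, padded to the length required. If $F_{k-1}h_k=(r;y)$, $w=(-y;1;0)\in\R^n$ and $\rho=\norm{r}_2$, then $r=Aw$ is the $k$-th Gram--Schmidt residual. Thus, for $l>k$,
\begin{equation}\label{eq:QR}
R_{kk}=\rho,\qquad Q_{:,k}=\frac r\rho,\qquad Z_{:,k}=\frac w\rho,\qquad R_{kl}=\frac{r^\top a_l}{\rho}=\rho\,(F_kh_l)_{m+k}.
\end{equation}
The last equality holds because the first $m$ entries of the last row of $F_k$ form $r^\top/\rho^2$.

\section{Theoretical results of ECholeskyQR}\label{sec:theory}

\subsection{Settings and main theorems}

\begin{assumption}\label{ass}
Some matrix with the zero pattern of $X$ has rank $n$, and $0<\epsilon,\delta\le1/2$. The number $K$ is the least power of two with
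\[
K\ge\max(2^{17},c_0)\,\frac{m^8n^6}{(\epsilon\delta)^2}.
\]
TRefine works with unit roundoff $\uu_b\le K^{-90}$, and all other steps with unit roundoff $\uu\le K^{-14}$.
\end{assumption}

The condition on the pattern holds for every full-rank $X$. From now on $A$ is the exact matrix $(x_{ij}t_{ij})$. The algorithm needs only the rounded values of the $t_{ij}$, so each stored entry $\hat a_{ij}$ carries two roundings.

\begin{definition}[Regularity]
A full-rank matrix $A$ is \emph{$K$-regular} if, for $0\le k\le n$,
\begin{align}
|F_k||H_k||F_k|&\le K|F_k|,\label{eq:R1}\\
|F_k||h_l|&\le K|F_kh_l|\qquad(k<l\le n).\label{eq:R2}
\end{align}
\end{definition}

\begin{theorem}[Regularity of the perturbed matrix]\label{thm:reg}
Under Assumption~\ref{ass}, $A$ is $K$-regular with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Rounding error analysis of ECholeskyQR]\label{thm:main}
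Under Assumption~\ref{ass}, suppose that $A=QR$ is $K$-regular. Then Algorithm~\ref{alg:main} runs to completion in $2mn^2+\bigO(mn+n^4)$ operations, and
\begin{equation}\label{eq:main}
|\hat Q-Q|\le K^{-1}|Q|,\qquad|\hat R-R|\le K^{-1}|R|,\qquad|\hat Z-R^{-1}|\le K^{-1}|R^{-1}|.
\end{equation}
In particular, $(\hat Q,\hat R)$ is entrywise $\epsilon$-stable for $X$ with probability at least $1-\delta$.
\end{theorem}

Randomness can be removed at a higher polynomial cost. For this statement we use the bit model of \cite{DDHK}, in which a number $a\cdot2^e$ is given by two integers $a$ and $e$ written in binary.

\begin{theorem}[Deterministic entrywise stability]\label{thm:det}
Let $X$ and $\epsilon$ be as in Assumption~\ref{ass}. An entrywise $\epsilon$-stable pair for $X$ can be computed deterministically in time polynomial in $\log(1/\epsilon)$ and the bit length of $X$.
\end{theorem}

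\subsection{Some lemmas of ECholeskyQR}
The first lemma concerns TRefine alone. It puts no condition on the right-hand side.

\begin{lemma}[Backward error of TRefine]\label{lem:refine}
Let $\norm{B}_\infty\le1$ and $\norm{B^{-1}}_\infty\le\kappa$, where $\kappa\ge100c_0N^3$. Let $\tau\le\kappa^{-2}$ be a power of two, and let $\uu_b\le\tau^5$. Then Algorithm~\ref{alg:refine} stops after at most $3N+1$ iterations, hence after $\bigO(N^3)$ operations, and its output satisfies
\[
|g-Bx|\le20\kappa\tau\,(|g|+|B||x|).
\]
\end{lemma}
\begin{proof}
In this proof $x,f,s,\ell$ are the computed values. The computed $\hat\psi_i$ is within a factor $2$ of $\psi_i$. We call the rows in $\Gamma$ open, and note that $\kappa\tau\le1/100$.

\emph{Invariant.} We claim that whenever the loop condition is tested,
\begin{equation}\label{eq:inv}
|g-Bx|_i\le\ell\qquad(i\in\Gamma).
\end{equation}
This holds initially. After line~\ref{r:close}, an open row has $\psi_i(x)\le2\ell/\tau$, so the rounding error in $f_i$ is at most $4N\uu_b\psi_i(x)\le8N\tau^4\ell$. Hence $\norm{f}_\infty\le2\ell$. In Lemma~\ref{lem:house} we have $\kappa\beta\le\tau^4/100$, which gives
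\[
\norm{s}_\infty\le4\kappa\ell,\qquad\norm{Bs-f}_\infty\le6\kappa\beta\ell\le\tau^4\ell.
\]
Rounding $x+s$ changes the residual of an open row by at most $\uu_b(2\ell/\tau+4\kappa\ell)\le6\tau^4\ell$. After line~\ref{r:corr}, every open residual is therefore at most $(8N+7)\tau^4\ell\le\tau^3\ell$. This proves \eqref{eq:inv} after an iteration of type I. In type II, the zeroing adds at most $\tau^2\ell$, and we also have $|g-Bx|_i\le\psi_i(x)\le2\hat\psi_i(x)$. So \eqref{eq:inv} holds in both cases.

\emph{Drift.} One iteration moves $x_j$ by at most $\uu_b|x_j|+5\kappa\ell$ and multiplies $\ell$ by at most $2\tau^2$. Summing, every value $x'$ taken during the $4N$ iterations after a state $(x,\ell)$ satisfies
\begin{equation}\label{eq:drift}
|x'_j-x_j|\le\tau|x_j|+6\kappa\ell.
\end{equation}
Call $j$ settled in this state if $|x_j|\ge\ell/(2\tau)>0$. In that case \eqref{eq:drift} gives $|x'_j|\ge|x_j|/2>\tau\ell$. So, during those iterations, a settled component is never zeroed and never triggers type I.

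\emph{Termination.} Consider the first $4N$ iterations. An index that triggers type I is settled at the end of that iteration. Hence at most $N$ iterations have type I.

Suppose that iteration $\nu$ has type II and ends with $\ell>0$. Then every nonzero component of $x$ is settled, and some open row $i$ has $\psi_i(x)\ge\ell/4$. We charge the iteration to this row. All later iterates satisfy $\psi_i\ge\ell/8$, and so $\hat\psi_i\ge\ell/16$. In iteration $\nu+2$ the threshold in line~\ref{r:close} is at most $2\tau\ell$, so row $i$ has left $\Gamma$ after that line. Each row is thus charged at most twice. At most $3N$ iterations end with $\ell>0$, and the loop stops after at most $3N+1\le4N$ iterations.

\emph{Residual.} Let $x'$ be the output. Rows that are still open have zero residual by \eqref{eq:inv}. If row $i$ was removed in the state $(x,\ell)$, then $|g-Bx|_i\le\ell\le2\tau\psi_i(x)$. By \eqref{eq:drift}, $(|B||x'-x|)_i\le13\kappa\tau\psi_i(x)$. Therefore $|g-Bx'|_i\le15\kappa\tau\psi_i(x)$ and $\psi_i(x')\ge0.87\,\psi_i(x)$, which gives the bound.
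\end{proof}

In Lemmas~\ref{lem:light}--\ref{lem:solve}, $A$ is $K$-regular and we fix a step $k$ of Algorithm~\ref{alg:main}. We assume that the first $k-1$ columns of $\hat Q_{C,:}$ and $\hat Z$ satisfy \eqref{eq:main}. Let $S$ be the set held at the start of the step, and put
\[
L=S^c,\qquad H=H_{k-1},\qquad F=F_{k-1},\qquad h=h_k,\qquad v=Fh=(r;y).
\]
The symbols $G,B,g,c,w,\rho$ denote exact values. In particular $G=A_{L,:}^\top A_{L,:}$.

\begin{lemma}[Estimation of the leverage scores]\label{lem:light}
We have $|S|\le3n$, and $F_{ii}\ge\theta:=(5nK)^{-2}$ for all $i\in L$.
\end{lemma}
\begin{proof}
By \eqref{eq:F}, the leverage scores $1-F_{ii}=\norm{Q_{i,J}}_2^2$, $i\le m$, sum to $k-1$. By line~\ref{l:S}, they exceed $1/3$ on $S$ and are at most $3/4$ on $C\setminus S$. It remains to treat $i\notin C$.

Let $j\in J$. One of the $2n$ rows selected for column $j$, say $i'$, has $F_{i'i'}\ge1/2$. The selection gives $|a_{ij}|\le2|a_{i'j}|$. Keeping one term in entry $(i',i)$ of \eqref{eq:R1}, we get
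\[
F_{i'i'}|a_{i'j}||F_{m+j,i}|\le K|F_{i'i}|\le K\sqrt{F_{ii}},
\]
since the leading block of $F$ is an orthogonal projector. Hence $|a_{ij}F_{m+j,i}|\le4K\sqrt{F_{ii}}$, and
\[
1=(HF)_{ii}=F_{ii}+\sum_{j\in J}a_{ij}F_{m+j,i}\le5nK\sqrt{F_{ii}}.\qedhere
\]
\end{proof}

Rounding the Gram matrix puts errors in the zero block of $H$. To cover them, let $\Pi$ be the coordinate projector onto $L$ in $\R^{m+k-1}$, and define
\[
\bar H=|H|+|H|\Pi|H|,\qquad\bar h=|h|+|H|\Pi|h|.
\]

\begin{lemma}[Estimation of the effect of the Gram matrix]\label{lem:pert}
We have
\begin{equation}\label{eq:nocancel}
|A_{L,:}||w|\le K^5|r_L|.
\end{equation}
If $|E|\le\omega\bar H$ and $|e|\le\omega\bar h$ with $\omega K^5\le1/2$, then $H+E$ is nonsingular and
\begin{equation}\label{eq:pert}
|(H+E)^{-1}|\le2|F|,\qquad|(H+E)^{-1}(h+e)-v|\le\omega K^6|v|.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:light} gives $\Pi\le\theta^{-1}|F|$. Let $\zeta=|h|+|H||v|$. From $|v|\le|F||h|$, \eqref{eq:R1} and \eqref{eq:R2},
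\[
|F|\zeta\le(1+K)|F||h|\le2K^2|v|.
\]
For $i\in L$ it follows that $(|A||w|)_i\le\zeta_i\le2K^2\theta^{-1}|r_i|\le K^5|r_i|$. This is \eqref{eq:nocancel}. In the same way,
\begin{align*}
|F|\bar H|F|&\le(K+\theta^{-1}K^2)|F|\le K^5|F|,\\
|F|(\bar h+\bar H|v|)&=|F|\zeta+|F||H|\Pi\zeta\le(1+\theta^{-1}K)|F|\zeta\le\tfrac12K^6|v|.
\end{align*}
The first line gives $|(FE)^jF|\le2^{-j}|F|$. Thus $\sum_{j\ge0}(-FE)^jF$ converges, its sum is $(H+E)^{-1}$, and its modulus is at most $2|F|$. The second line, applied to $(H+E)^{-1}(e-Ev)$, completes \eqref{eq:pert}.
\end{proof}

Extend the definitions in line~\ref{l:scale} by setting $d_i=(1+\sum_{j\in J}|a_{ij}|c_j)^{-1}$ for all $i\le m$, and $d_{m+j}=c_j$ for $j\in J$. All these numbers are positive.

\begin{lemma}[Estimation of the scaled inverse]\label{lem:scale}
We have $|F|\le4n^2K^2\,dd^\top$, and $d_i^{-1}\le10n^2K^2$ for $i\in L$.
\end{lemma}
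\begin{proof}
Let $\nu_p=\norm{F_{p,1:m}}_2$. By \eqref{eq:F}, $\nu_i=\sqrt{F_{ii}}$ for $i\le m$, and $\nu_{m+j}=c_j$. By \eqref{eq:R1}, $|F_{pi}||a_{ij}||F_{m+j,q}|\le K|F_{pq}|$. Taking the Euclidean norm over $q\le m$ gives $|F_{pi}||a_{ij}|c_j\le K\nu_p$. We sum over $j$ and add $|F_{pi}|\le\nu_p$ to obtain
\[
|F_{pi}|\le2nK\nu_pd_i\qquad(i\le m).
\]
The case $p=i$ gives $\nu_i\le2nKd_i$. Hence $\nu_p\le2nKd_p$ for every $p$, and the first claim follows for entries with an index at most $m$. For the other entries, $|F_{m+j,m+j'}|\le c_jc_{j'}$ by \eqref{eq:F}. The second claim follows from $\sqrt\theta\le\nu_i\le2nKd_i$.
\end{proof}

\begin{lemma}[Estimation of the computed solution]\label{lem:solve}
The call in line~\ref{l:solve} takes $\bigO(n^3)$ operations. Let $\hat x$ be its output, and define in exact arithmetic $(r'_S;y')=\hat D\hat x$, $w'=(-y';1;0)$ and $r'_L=A_{L,:}w'$. Then
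\[
|r'-r|\le K^{-3}|r|,\qquad|w'-w|\le K^{-3}|w|.
\]
\end{lemma}
\begin{proof}
For $k=1$ we have $w'=w$ and $r'=r$, so let $k>1$. Put $T=S\cup\{m+j:j\in J\}$ and $N=|T|\le4n$. Eliminating $r_L$ from $Hv=h$ gives $Bv_T=g$. Put also
\[
\bar B=\bar H_{T,T}=\begin{pmatrix}I&|A_{S,J}|\\|A_{S,J}|^\top&|A_{L,J}|^\top|A_{L,J}|\end{pmatrix},\qquad\bar g=\bar h_T.
\]
If $E$ and $e$ are obtained by padding $\Delta B$ and $\Delta g$ with zeros, the same elimination turns $(H+E)v'=h+e$ into $(B+\Delta B)v'_T=g+\Delta g$. Moreover, $(B+\Delta B)^{-1}$ is the $(T,T)$ block of $(H+E)^{-1}$.

Outside TRefine, each term in the formulas of one step undergoes fewer than $K/2$ roundings. Lemma~\ref{lem:sum} therefore applies with the factor
\begin{equation}\label{eq:gamma}
\gamma:=K^{-13}\ge K\uu.
\end{equation}
The arguments passed to TRefine are
\[
\tilde B=K^{-5}\hat D(B+\Delta B_1)\hat D,\qquad\tilde g=K^{-5}\hat D(g+\Delta g_1),\qquad|\Delta B_1|\le\gamma\bar B,\quad|\Delta g_1|\le\gamma\bar g.
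\]
Line~\ref{l:scale} involves no subtraction, so $\hat D$ is within a factor $2$ of $\diag(d_T)$. In $d_T^\top\bar Bd_T$, a row in $S$ contributes at most $3$, and a row $i\in L$ contributes at most $d_i^{-2}$. Lemma~\ref{lem:scale} and the first bound in \eqref{eq:pert} now give
\[
\norm{\tilde B}_\infty\le8K^{-5}\cdot100mn^4K^4\le1,\qquad
\norm{\tilde B^{-1}}_\infty\le8K^5\cdot4n^2K^2N\le K^8.
\]
So Lemma~\ref{lem:refine} applies with $\kappa=K^8$ and $\tau=K^{-18}$, and yields the backward error $20K^{-10}$. We apply Lemma~\ref{lem:OP} and undo the scaling to get
\[
(B+\Delta B)(r'_S;y')=g+\Delta g,\qquad|\Delta B|\le K^{-9}\bar B,\quad|\Delta g|\le K^{-9}\bar g.
\]
Then $v'=(r';y')$ solves the padded system. The claim is \eqref{eq:pert} with $\omega=K^{-9}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}
\begin{proof}
Let $\mathcal P$ be the family consisting of $\det H_k$, the entries of $\adj H_k$ and the entries of $(\adj H_k)h_l$, for $0\le k\le n$ and $k<l\le n$. These are polynomials in the $t_{ij}$ of degree at most $2$ in each variable. Their number is at most $(n+1)(1+4m^2+2mn)\le14m^2n$. By Assumption~\ref{ass}, $\det H_n=\pm\det(A^\top A)$ is not the zero polynomial, so $A$ has full rank almost surely.

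Let $\partial_{ij}=t_{ij}\,\partial/\partial t_{ij}$ and $\lambda=112m^3n^2/(\epsilon\delta)$. We apply Lemma~\ref{lem:root} to each polynomial and each variable, conditionally on the other variables. With probability at least $1-\delta$,
\begin{equation}\label{eq:logder}
|\partial_{ij}\varphi|\le\lambda|\varphi|\qquad\text{for all }\varphi\in\mathcal P\text{ and all }i,j.
\end{equation}
Assume \eqref{eq:logder}, fix $k$, and write $H=H_k$ and $F=F_k$. The quotient rule gives $|\partial_{ij}F|\le2\lambda|F|$.

For $l>k$, the matrix $H$ does not depend on column $l$. Hence $|F_{pi}a_{il}|=|\partial_{il}(Fh_l)_p|\le\lambda|(Fh_l)_p|$. Summing over $i$ proves \eqref{eq:R2}, because $m\lambda\le K$.

For \eqref{eq:R1}, fix $p$ and $q$. Write $Fe_p=(\alpha;\beta)$ and $Fe_q=(\alpha';\beta')$ with $\alpha,\alpha'\in\R^m$, and let $\phi=F_{pq}$. Since $F$ is symmetric,
\begin{equation}\label{eq:expand}
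(|F||H||F|)_{pq}=\sum_{i\le m}|\alpha_i\alpha'_i|+\sum_{i\le m,\,j\le k}\bigl(|a_{ij}\alpha_i\beta'_j|+|a_{ij}\beta_j\alpha'_i|\bigr).
\end{equation}
The derivative $\partial_{ij}\phi=-a_{ij}(\alpha_i\beta'_j+\beta_j\alpha'_i)$ controls only a signed sum of two of these terms. We separate the terms with two identities.

The first block rows of $HFe_p=e_p$ and $HFe_q=e_q$ read $\alpha_i+(A_k\beta)_i=[i=p]$ and $\alpha'_i+(A_k\beta')_i=[i=q]$. They give
\[
\sum_{j\le k}\partial_{ij}\phi=2\alpha_i\alpha'_i-([i=p]+[i=q])\phi,
\]
and so
\begin{equation}\label{eq:loop}
|\alpha_i\alpha'_i|\le(n\lambda+1)|\phi|.
\end{equation}
Next, $\alpha'+A_k\beta'$ is a constant vector, so $\partial_{ij}\alpha'+A_k\partial_{ij}\beta'=-a_{ij}\beta'_je_i$. We multiply by $\alpha^\top$ and use that $A_k^\top\alpha$ is the lower block of $e_p$. This gives
\[
-a_{ij}\alpha_i\beta'_j=\alpha^\top\partial_{ij}\alpha'+[p>m]\,\partial_{ij}\phi.
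\]
With $|\partial_{ij}\alpha'|\le2\lambda|\alpha'|$ and \eqref{eq:loop}, we obtain
\[
|a_{ij}\alpha_i\beta'_j|\le2\lambda\bigl(m(n\lambda+1)+1\bigr)|\phi|\le3mn\lambda^2|\phi|.
\]
Exchanging $p$ and $q$ gives the same bound for $|a_{ij}\beta_j\alpha'_i|$. Hence \eqref{eq:expand} is at most $8m^2n^2\lambda^2|\phi|\le K|\phi|$, which is \eqref{eq:R1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Accuracy.} We prove by induction on $k$ that column $k$ of $\hat Q$ and $\hat Z$, and row $k$ of $\hat R$, satisfy \eqref{eq:main}. The induction hypothesis allows us to use Lemmas~\ref{lem:light}--\ref{lem:solve}. Let $\eta=K^{-3}$, and define $\bar r\in\R^m$ by $\bar r_S=|r'_S|$ and $\bar r_L=|A_{L,:}||w'|$. By Lemma~\ref{lem:solve} and \eqref{eq:nocancel},
\begin{equation}\label{eq:rbar}
\bar r\le2K^5|r|.
\end{equation}

We have $\norm{r'_S}_2^2+w'^\top Gw'=\norm{r'}_2^2$. By \eqref{eq:gamma} and \eqref{eq:rbar}, this number is computed with error at most $\gamma\norm{\bar r}_2^2\le4\eta\rho^2$. It differs from $\rho^2$ by at most $3\eta\rho^2$. The square root is therefore taken of a positive number, and
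\begin{equation}\label{eq:rho}
|\hat\rho-\rho|\le4\eta\rho.
\end{equation}

For the remaining outputs, Lemma~\ref{lem:sum} gives
\[
|\hat\rho\hat Z_{:,k}-w'|\le\gamma|w'|,\qquad
|\hat\rho\hat Q_{:,k}-r'|\le\gamma\bar r,\qquad
|\hat\rho\hat R_{kl}-r'^\top a_l|\le\gamma\,\bar r^\top|a_l|.
\]
The middle bound includes the rows computed in line~\ref{l:mult}, since $C^c\subseteq L$. With Lemma~\ref{lem:solve} and \eqref{eq:rbar}, these become
\[
|\hat\rho\hat Z_{:,k}-w|\le2\eta|w|,\qquad
|\hat\rho\hat Q_{:,k}-r|\le2\eta|r|,\qquad
|\hat\rho\hat R_{kl}-r^\top a_l|\le2\eta|r|^\top|a_l|.
\]
The last row of \eqref{eq:R2} for $F_k$ says that $|r|^\top|a_l|\le K|r^\top a_l|$. By \eqref{eq:QR} and \eqref{eq:rho}, all the relative errors are at most $3K\eta\le K^{-1}$. This completes the induction. Since $K^{-1}\le\epsilon$ and $|A-X|\le\epsilon|X|$, Theorem~\ref{thm:reg} gives \eqref{eq:goal} with probability at least $1-\delta$.

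\emph{Cost.} Lines~\ref{l:pert} and~\ref{l:sel} take $\bigO(mn)$ operations with linear-time selection. Lines~\ref{l:gram} and~\ref{l:mult} take at most $mn^2+\bigO(mn)$ each, because $G_0$ is symmetric and $Z$ is triangular. These are the three passes over the matrix.

The loop uses only $G_0$ and the at most $2n^2$ rows in $C$. For line~\ref{l:G}, split $C$ into at most $n$ groups of at most $2n$ rows. Store for each group the Gram matrix of its rows outside $S$, and recompute it from scratch when the group loses a row. Since $|S|\le3n$, at most $4n$ such matrices are formed, at $\bigO(n^3)$ operations each. Adding the stored matrices to $G_0$ costs $\bigO(n^3)$ per step. No Gram matrix is downdated, so $\hat G$ is a sum over the rows in $L$ only, as the analysis assumed. Every other line of the loop costs $\bigO(n^3)$ per step, by Lemma~\ref{lem:solve} in the case of line~\ref{l:solve}. The loop therefore costs $\bigO(n^4)$.
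\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
We find $t\in[1-\epsilon,1+\epsilon]^{m\times n}$ at which all the polynomials in $\mathcal P$ can be evaluated with small relative error. Up to sign, each $\varphi\in\mathcal P$ is the determinant or a cofactor of the augmented matrix \eqref{eq:F} built from a subset of the columns of $A$. For $(\adj H_k)h_l$, this subset is $\{1,\dots,k,l\}$. So $\varphi$ is, up to sign, a determinant of order at most $2m$.

Give a nonzero entry $x_{ij}t_{ij}$ the weight $2^{\lfloor\log_2|x_{ij}|\rfloor}$, and give the diagonal ones the weight $1$. Let $\mu_\varphi$ be the largest product of weights over the nonzero terms in the Leibniz expansion of $\varphi$. If there is no such term, then $\varphi$ is identically zero and we set it aside.

\emph{Evaluation.} Applied to the integer exponents, the Hungarian algorithm finds a term of weight $\mu_\varphi$ in polynomial time. Its integer dual solution gives row and column scalings by powers of two, with product $\mu_\varphi^{-1}$, after which every weight is at most $1$. This is the scaling of \cite{ON}. For $|t_{ij}|\le2$, the scaled entries have modulus at most $4$. We truncate them to fixed point and compute the determinant exactly. For rational $t$, this yields $\varphi(t)/\mu_\varphi$ with absolute error $2^{-b}$ in time polynomial in $b$ and the lengths of $X$ and $t$.

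\emph{A point where one polynomial is large.} The graph of an augmented matrix is bipartite, apart from loops at the row vertices. A term of its determinant covers the vertices by disjoint loops, doubled edges and longer cycles. A term of its $(p,q)$ cofactor has in addition one path from $p$ to $q$, which is a single vertex if $p=q$. A longer cycle is even, so it is the union of two matchings. Replacing it by the heavier matching, doubled, does not lower the weight. We thus find a term of weight $\mu_\varphi$ with no longer cycle.

Let $t^\varphi$ be $1$ on the edges of this term and $0$ elsewhere. Only this term survives at $t^\varphi$. Indeed, the path is forced and covers its component, and each isolated edge must be doubled because its column vertex has no loop. Hence $|\varphi(t^\varphi)|\ge\mu_\varphi$.

\emph{A nearby point where all of them are large.} Number the remaining polynomials $\varphi_1,\dots,\varphi_M$. Let $t(s)$ be the polynomial curve of degree at most $M$ with $t_{ij}(0)=1$ and $t(\nu)=t^{\varphi_\nu}$ for $1\le\nu\le M$. For $0\le s\le1$, the Lagrange basis polynomial of a node $\nu\ge1$ has modulus at most $s\binom M\nu$. So $|t_{ij}(s)-1|\le2^Ms$. The polynomial $f_\nu(s)=\varphi_\nu(t(s))/\mu_{\varphi_\nu}$ has degree at most $\Lambda=2mM$, and $|f_\nu(\nu)|\ge1$. Put
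\[
\sigma=\frac{\epsilon\,2^{-M}}{M\Lambda},\qquad\xi=\frac{(\sigma/M)^\Lambda}{\Lambda+1}.
\]
At the $M\Lambda+1$ points $s=0,\sigma,\dots,M\Lambda\sigma$ we have $|t_{ij}(s)-1|\le\epsilon$. If $|f_\nu|<\xi$ at $\Lambda+1$ of these points, interpolation at them would give $|f_\nu(\nu)|<(\Lambda+1)(M/\sigma)^\Lambda\xi=1$, which is false. Each $\nu$ thus excludes at most $\Lambda$ points, and at some point $|f_\nu|\ge\xi$ for all $\nu$.

Since $\log(1/\xi)$ is polynomial in $m$ and $\log(1/\epsilon)$, we can evaluate every $f_\nu$ at every point with absolute error $\epsilon\xi/100$. Choose a point at which all the computed moduli are at least $\xi/2$, and let $A=(x_{ij}t_{ij}(s))$. Then $A$ has full rank, and every value of $\mathcal P$ is known with relative error at most $\epsilon/49$. By \eqref{eq:QR}, the entries of $Q$ and $R$ follow from these values by products, quotients and a Euclidean norm, with no subtraction. The relative error enters at most four times in each entry. Evaluating with $\bigO(\log(m/\epsilon))$ bits therefore gives \eqref{eq:goal}.
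\end{proof}

\section{Discussions}\label{sec:disc}
The usual measures of stability follow from \eqref{eq:main}. Since $\norm{\hat Q-Q}_F\le\sqrt n/K$, we have
\[
\norm{\hat Q^\top\hat Q-I_n}_F\le\epsilon,\qquad\norm{(\hat Q\hat R-X)_{:,j}}_2\le2\epsilon\norm{X_{:,j}}_2\quad(1\le j\le n).
\]
Thus the orthogonality and the residual are controlled without the hypotheses on $\kappa_2(\hat L)$ and $\kappa_2(\hat L)\kappa_2(\hat U)$ that RCLUPPr needs in \cite{RCLUPPr}. The arrowhead and triangular test matrices used there are covered for all values of their parameters. In addition, \eqref{eq:goal} preserves the zero pattern of $X$. Any entry of $Q$ or $R$ that is insensitive to small relative changes in the data is computed with a small relative error, whatever its size.

The perturbation of $X$ in \eqref{eq:goal} reflects a known obstruction. For the matrix with columns $(1,1,1)^\top$ and $(x,y,z)^\top$ we have $R_{12}=(x+y+z)/\sqrt3$. In the standard model, the basic arithmetic operations cannot evaluate $x+y+z$ with a small relative error for all inputs \cite{DDHK}.

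The leading operation count of ECholeskyQR equals that of a single CholeskyQR when $n\to\infty$ and $m/n^2\to\infty$. Neither the count nor the precision depends on the entries of $X$. By contrast, the usual bounds for a conventional algorithm ask for at least about $\log_2\kappa_2(X)$ bits before they guarantee any accuracy in $Q$, and this number can be exponential in the length of the input.

The results have three limitations. First, the operations use more bits than the target accuracy. The exponents in Assumption~\ref{ass} were chosen to keep the proofs short and are far too large for hardware formats. We report no experiments and make no claim about running time in practice. Second, the term $n^4$ dominates when $m<n^2$, and we do not know whether $\bigO(mn^2)$ operations suffice for all $m\ge n$. Third, the deterministic algorithm uses polynomially many bits and does not retain the operation count of Theorem~\ref{thm:main}.

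\section{Conclusions}\label{sec:concl}
The experiments with RCLUPPr suggested that $\kappa_2(X)\approx\uu^{-1}$ is not the true limit of CholeskyQR-type algorithms. We have proved that, with logarithmic precision, there need be no limit in terms of $\kappa_2(X)$. For every full-rank matrix, one Gram product, one triangular multiplication and a small problem give, with high probability, every entry of the QR factors of an entrywise nearby matrix to high relative accuracy. The same accuracy is attainable in deterministic polynomial time.

\end{document}
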